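\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ICV}{\mathrm{ICV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\LEDGER}{\textnormal{\textsc{Ledger}}}
\newcommand{\AUDIT}{\textnormal{\textsc{Audit}}}

\title{The Measurement Complexity of Hard Constraints\\ in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
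We determine how many noisy measurements an online learner needs in order to respect
adversarial convex constraints. The criterion is hard violation, which adds up the
positive parts of the true constraint values. With one unbiased finite-variance reading
of the constraint in each of $T$ rounds, regret and hard violation cannot both be
sublinear (Aggarwal, 2026). We show that the obstruction is the schedule of the readings.
A learner that spends the same $T$ readings in randomly timed bursts has $O(\sqrt T)$
regret and $O(\sqrt{dT\log T})$ hard violation in dimension $d$. In fixed dimension this
is the rate already necessary for signed violation, so forbidding cancellation between
rounds costs nothing in order. More generally, for a fixed noise level and
$\log^5T\le N\le T$ readings, the minimax hard violation at square-root regret is
\[
\Theta\Big(T\min\Big\{\big(d\log T/N\big)^{1/2},\ \big(\log T/N\big)^{1/4}\Big\}\Big),
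\]
uniformly in $d$. Long bursts are necessary. With at most $m\le T^{1-\Omega(1)}$ readings
per round, the minimax value is $\Theta(Tm^{-1/2}\min\{m,\log T\}^{-3/2})$. For small $m$
this is $T/m^2$, where averaging would suggest $T/\sqrt m$. The upper bounds allow an
adversary that sees the current action and noise whose law is unknown, heavy-tailed, and
changing. The lower bounds hold for oblivious affine instances with exact gradients.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In constrained online convex optimization (COCO), a learner commits to an action $x_t$
before a convex loss $\ell_t$ and a convex constraint $\gamma_t\le0$ are revealed. It
competes with the best fixed action that satisfies all $T$ constraints, and it tries to
keep the \emph{hard violation} $\ICV_T=\sum_t[\gamma_t(x_t)]_+$ small. With exact
feedback, $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ hard violation are attainable
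together \citep{sinha}.

\citet{aggarwal} showed that noise in the constraint value changes this completely. If the
learner receives one unbiased reading per round and knows only a bound on its variance,
then regret or hard violation is linear in $T$. Even known Gaussian noise forces
$T^{1-o(1)}$. That paper therefore turns to a signed budget, in which slack in one round
offsets excess in another. Its algorithm \LEDGER\ attains the optimal budget violation
$\Theta(\sqrt{T\log T})$. This leaves a basic question for applications in which slack
does not compensate for excess: how much more must be measured to control hard violation?

In fixed dimension the answer is that nothing more must be measured. We keep the
adversary, the comparator, and the kind of reading, and we let the learner choose
\emph{when} to spend its readings. It may skip most rounds and read the constraint many
times in a few. With the same total of $T$ readings, the minimax hard violation falls from
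$\Theta(T)$ to $\Theta(\sqrt{T\log T})$.

\paragraph{When readings can be rescheduled.}
The model applies when a reading is a sample that the learner pays for. Examples are a
simulation run of the deployed decision, a labelled record from the day's traffic, or a
test of one item from the current batch. The sample size of each round is then a design
choice, and the total is the natural cost. Two things are required: the constraint stays
fixed while it is being read, and the adversary does not know in advance which rounds will
be examined.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Square-root hard violation under finite-variance noise.}
With $N\le T$ readings, \AUDIT\ (Algorithm~\ref{alg:audit}) has expected regret at most
$4\sqrt T$ in every dimension. Its hard violation is $O(T\sqrt{d\log T/N})$, in
expectation and with high probability (Theorem~\ref{thm:audit}). A second method gives
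$O(T(\log T/N)^{1/4})$ regardless of $d$ (Theorem~\ref{thm:gate}).
\item \textbf{A lower bound that matches up to constants.}
No learner with polynomially sublinear regret improves on the smaller of these two bounds,
including its logarithm (Theorem~\ref{thm:lower-total}). This holds even for known
Gaussian noise and sequentially chosen sample sizes.
\item \textbf{The exact effect of limiting the burst length.}
With at most $m$ readings per round, the optimal hard violation has order $T/m^2$ for
$m\le\log T$ and $T/\sqrt{m\log^3T}$ from there up to $m=T^{1-\Omega(1)}$
(Theorems~\ref{thm:lower-cap} and~\ref{thm:gate}). The linear bound of \citet{aggarwal} is
the case $m=1$.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Readings} & \textbf{Metric} & \textbf{Minimax violation}\\
\midrule
One per round \citep{aggarwal} & signed budget & $\Theta(\sqrt{T\log T})$\\
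One per round \citep{aggarwal} & hard & $\Theta(T)$\\
$T$ in total, fixed $d$ & hard & $\Theta(\sqrt{T\log T})$\\
$N$ in total, any $d$ & hard &
$\Theta\big(T\min\{(d\log T/N)^{1/2},(\log T/N)^{1/4}\}\big)$\\
At most $m$ per round, any $d$ & hard &
$\Theta\big(Tm^{-1/2}\min\{m,\log T\}^{-3/2}\big)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Optimal expected violation at $O(\sqrt T)$ expected regret.} The noise
level is fixed and the noise law is unknown. The last three rows are
Corollary~\ref{cor:minimax}, which gives the ranges of $N$ and $m$.}
\end{table}

\paragraph{Technical approach.}
\AUDIT\ keeps an account $F_t(u)$ for every possible comparator $u$, and this account is
strongly convex in $u$. Regret against $u$ is withdrawn from it, and evidence that $u$ is
infeasible is deposited in it. The learner plays the barycenter of $F_t^{-2d-1}$. The
Borell--Brascamp--Lieb inequality shows that no account is ever exhausted, which bounds
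the regret. Gr\"unbaum's inequality shows that each detected violation shrinks
$\int F_t^{-2d}$ by a constant factor, so there are only $O(d\log T)$ detections.
Randomizing the burst length makes the chance of detection proportional to the size of the
violation. Individual tests need not be highly reliable, because false alarms are paid for
by a small uniform fee. This is why no logarithm is lost to a union bound.

\paragraph{Related work.}
Long-term constraints were introduced by \citet{mahdavi}. For hard violation with exact
adversarial feedback, see \citet{guo,sinha,yu} and the geometric methods of
\citet{bala,sarkar}. The closest work is \citet{aggarwal}. We take its model as our
starting point, and we use its algorithm in Theorem~\ref{thm:gate} and its moment-matched
laws and payoff argument in Theorem~\ref{thm:lower-cap}. Our growing penalty weight and
our fee play the roles of the exponential multiplier of \citet{sinha} and the subtracted
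regularizer of \citet{yu} and \citet{aggarwal}.

The idea that a random number of noisy copies can overcome a one-copy impossibility is due
to \citet{cesa}, who treat unconstrained prediction with analytic losses. Geometric sample
sizes come from multilevel Monte Carlo \citep{giles,blanchet}, and nested sampling for
nonsmooth stochastic objectives is analyzed by \citet{hu}. \citet{digregorio} study a
budget of noisy probes of the losses, without constraints. \AUDIT\ descends from the
center-of-gravity method \citep{levin} and from its variants with soft cuts
\citep{horstein,paesleme}. Unbiased estimation of a Chebyshev approximant is a standard
device in functional estimation \citep{wu}.

\section{Setting}
\label{sec:setting}

Let $T\ge2$ and $\sigma>0$, and let $\Kset\subset\R^d$ be compact and convex with
Euclidean diameter at most $1$. Other diameters and Lipschitz constants follow by
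rescaling. All random objects are assumed measurable, logarithms are natural, and $C$
denotes an absolute constant. Round $t$ has four steps.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item The learner plays $x_t\in\Kset$.
\item Knowing $x_t$ and the whole history, the adversary chooses $\ell_t$ and $\gamma_t$,
convex and $1$-Lipschitz on a neighborhood of $\Kset$, with subgradients $p_t$ and $q_t$ at
$x_t$. Put $v_t=\gamma_t(x_t)$, and let $\Fs_t$ be generated by everything so far.
\item The learner takes $n_t\ge0$ \emph{readings} $(\tilde v,\tilde q)$. It may toss fresh
coins and may decide after each reading whether to continue. Given the $\sigma$-field
$\mathcal H$ generated by $\Fs_t$ and the earlier coins and readings of the round,
\begin{equation}
\label{eq:reading}
\E[(\tilde v,\tilde q)\mid\mathcal H]=(v_t,q_t),\qquad
\E\big[\|(\tilde v,\tilde q)-(v_t,q_t)\|^2\mid\mathcal H\big]\le\sigma^2.
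\end{equation}
\item The learner receives $\tilde p_t$ with $\E[\tilde p_t\mid\Fs_t]=p_t$ and
$\E[\|\tilde p_t\|^2\mid\Fs_t]\le1$.
\end{enumerate}
The learner knows $\sigma$ and nothing else about the noise. The value and gradient errors
of a reading may be correlated with each other and with $\tilde p_t$. The model of
\citet{aggarwal} has $n_t\equiv1$. In our normalization, a reading of that model with
value variance $\sigma_0^2$ satisfies \eqref{eq:reading} with $\sigma^2=\sigma_0^2+1$.
Since the errors are martingale differences, the average of $r$ consecutive readings has
conditional mean squared error at most $\sigma^2/r$.

An \emph{$(N,m)$-learner} satisfies $\sum_tn_t\le N$ and $\max_tn_t\le m$ on every run.
Either limit may be infinite. Our bounds are expressed through
\[
s=\sigma\sqrt{\log T/N}.
\]

\paragraph{Comparators and metrics.}
A \emph{comparator} is a random point $U\in\Kset$ with $\gamma_t(U)\le0$ for all $t$,
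almost surely. It may depend on the entire run. We assume that one exists, and we assume
no feasibility margin. The two metrics are
\[
\Reg_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(U)\big),\qquad
\ICV_T=\sum_{t=1}^T[v_t]_+.
\]
A learner \emph{guarantees $(R,V)$} on a class of instances if $\E\Reg_T(U)\le R$ and
$\E\ICV_T\le V$ for every instance of the class and every comparator. The linearization
$a_t(u)=v_t+\ip{q_t}{u-x_t}$ lies below $\gamma_t$. Hence
\begin{equation}
\label{eq:basic}
a_t(U)\le0,\qquad a_t\le1\ \text{on }\Kset,\qquad v_t\le1.
\end{equation}
No lower bound on $v_t$ is assumed.

\section{Statistical limits with a limited number of readings}
\label{sec:lower}

The instances in this section have affine functions that are fixed before play, and all
gradients are reported exactly.

\subsection{A limit on the total}

\begin{theorem}[Lower bound for $N$ readings]
\label{thm:lower-total}
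For each $a\in(0,1)$ there are $c_a>0$ and $T_a$ with the following property. For all
$T\ge T_a$, $d\ge1$, $N\ge1$, and $\sigma>0$, there is a set $\Kset\subset\R^d$ on which
every $(N,\infty)$-learner that guarantees $(T^{1-a},V)$ under independent Gaussian value
noise of variance $\sigma^2$ has
\[
V\ge c_aT\min\Big\{s\sqrt d,\ \sqrt s,\ \frac1{\log T}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower-total}.

The instance has $J\asymp\log T$ phases, and each phase hides $k$ fresh bits in the
offsets of its constraints. A bit moves a value by $\varepsilon$, so learning it takes
about $\sigma^2/\varepsilon^2$ readings. The losses grow tenfold from one phase to the
next. The learner therefore cannot use earlier gains to pay for retreating to a safe
action, and it must learn most of the $Jk$ bits. The dimension limits $k$ to $d$, and the
Lipschitz condition limits it to order $\varepsilon^{-2}$. These two limits give the two
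regimes.

\subsection{A limit per round}

\begin{theorem}[Lower bound for $m$ readings per round]
\label{thm:lower-cap}
Let $\Kset=[0,1]$, $m\ge1$, and $\nu=\min\{m,\lceil\log T\rceil\}$. Every
$(\infty,m)$-learner that guarantees $(R,V)$ has
\[
R+6V\ge\frac{\min\{\sigma,1\}\,T}{128\sqrt m\,\nu^{3/2}}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower-cap}. It uses two-valued readings, $m$ of which
reveal only $m$ moments of a random offset.

The theorem also shows that the timing must be unpredictable. Suppose $n_1,\dots,n_T$ are
fixed in advance and sum to at most $T$. Then at least half of the rounds have $n_t\le1$.
Placing the instance on those rounds, with zero functions elsewhere, gives
$R+6V=\Omega(\min\{\sigma,1\}T)$.

\section{Achievable guarantees with random bursts}
\label{sec:upper}

\subsection{A convex account for each comparator}

Passing to the affine hull, we may assume that $\Kset$ has nonempty interior. Let $\pi$ be
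the uniform probability measure on $\Kset$. For a positive continuous $F$ on $\Kset$,
define
\begin{equation}
\label{eq:defs}
\Phi(F)=\Big(\int F^{-2d}d\pi\Big)^{-1/d},\quad
x(F)=\frac{\int uF^{-2d-1}d\pi}{\int F^{-2d-1}d\pi},\quad
\lambda(F)=\frac{\int F^{-2d}d\pi}{2d\int F^{-2d-1}d\pi}.
\end{equation}
These are the potential, the action, and the weight given to new evidence.

\begin{algorithm}[ht]
\small
\DontPrintSemicolon
\KwIn{$T$, $N$, $\Kset$, $\sigma$, and a resolution $\varepsilon\in(0,1]$.}
$\delta_j\leftarrow2^j\varepsilon$ and
$r_j\leftarrow\lceil4\sigma^22^{-4j/3}/\varepsilon^2\rceil$ for all $j\ge0$ with
$2^j\varepsilon\le1$\;
$\beta\leftarrow\min\big\{\tfrac12,\ N/\big(4T(40\sigma^2/\varepsilon+4)\big)\big\}$;
$\rho\leftarrow\beta\varepsilon/16$\;
$F_0(u)\leftarrow1+\frac{\sqrt T}2\|u-u_0\|^2$ for a fixed $u_0\in\Kset$\;
\For{$t=1,\dots,T$}{
play $x_t=x(F_{t-1})$; $\lambda_t\leftarrow\lambda(F_{t-1})$; $h_t\leftarrow0$\;
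draw level $j$ with probability $\beta\delta_j$, and no level with the remaining
probability\;
\If{a level $j$ is drawn and at least $2r_0$ readings remain}{
average $r_j$ readings into $Y=(\bar v,\bar q)$, and $r_j$ further readings into $Y'$\;
\lIf{$\|Y-Y'\|\le2\delta_j$}{
$h_t(u)\leftarrow\big[(\bar v+\ip{\bar q}{u-x_t})/\delta_j-6\big]_+$}
}
$F_t(u)\leftarrow F_{t-1}(u)+\ip{\tilde p_t}{u-x_t}+\|\tilde p_t\|^2/\sqrt T
+\lambda_t\big(h_t(u)-\rho\big)$\;
}
\caption{\AUDIT: barycenter of a convex account with random bursts}
\label{alg:audit}
\end{algorithm}

The level probabilities sum to at most $2\beta\le1$. Coarse levels are cheap and frequent,
while fine levels are expensive and rare. The second batch $Y'$ only confirms the first.
It squares the probability of a false alarm, which makes both the total cost and the total
error geometric series over the levels.

\begin{theorem}[\AUDIT: regret and hard violation]
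\label{thm:audit}
Let $N\ge8\log T$ and $\max\{6s\sqrt d,1/T\}\le\varepsilon\le1$. Then every $F_t$ is
positive, \AUDIT\ is an $(N,2\lceil4\sigma^2/\varepsilon^2\rceil)$-learner, and for every
comparator $U$,
\[
\E\Reg_T(U)\le4\sqrt T,\qquad
\E\ICV_T\le C\Big(\varepsilon T+d\Big(1+\frac TN\Big)\log T\Big).
\]
The same bound holds for $\ICV_T$ itself with probability at least $1-5/T$.
\end{theorem}
The proof is in Appendix~\ref{app:audit}.

\paragraph{Proof outline.}
Call round $t$ a \emph{detection} if $h_t(x_t)\ge5$. The geometric part of the proof is the
pathwise inequality
\begin{equation}
\label{eq:progress}
d\log\Phi(F_t)-d\log\Phi(F_{t-1})\ge\tfrac17\Ind\{t\text{ is a detection}\}-2\rho,
\end{equation}
which holds however large the noise is. The statistical part shows that the fee $\rho$
exceeds the expected false deposit $h_t(U)$. Positivity of $F_T(U)$ then gives the regret
bound. It also follows that $\E\max F_T$ is polynomial in $T$, so \eqref{eq:progress}
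allows only $O(d\log T+\rho T)$ detections. Finally, a violation $v_t\ge12\varepsilon$ is
detected with probability at least $\beta v_t/48$.

\subsection{High dimension and short bursts}

The second method multiplies each linearized constraint by a nonnegative weight $g_t$ and
passes it to \LEDGER. Comparators stay feasible. If $g_tv_t$ is never much below $[v_t]_+$,
then a bound on the signed sum $\sum_tg_tv_t$ is a bound on hard violation. We obtain the
weight by locating $v_t$ roughly with a median and then estimating a Chebyshev polynomial
of $v_t$ without bias.

\begin{theorem}[Dimension-free guarantee]
\label{thm:gate}
Let $k\ge1$ be odd, let $r\ge1$ be an integer, and suppose that $b=(3k-1)r$ satisfies
$N\ge2b\log T$. There is an $(N,b)$-learner, using one projection onto $\Kset$ per round,
with $\E\Reg_T(U)\le C\sqrt T$ for every comparator and
\[
\E\ICV_T\le\frac{36\,\sigma T}{k^2\sqrt r}
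+C\,12^k\Big(1+\frac\sigma{\sqrt r}\Big)
\Big(\sqrt{T\log T}+T\sqrt{\frac{b\log T}N}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:gate}.

\subsection{Consequences for the number of readings}

Fix an absolute constant $C_0$ such that both methods have regret at most $C_0\sqrt T$.
For a given $\Kset$, take the infimum of all $V$ such that some $(N,m)$-learner guarantees
$(C_0\sqrt T,V)$ on every instance of Section~\ref{sec:setting}. Let
$\mathfrak M_T(d,N,m)$ be the supremum of this value over $\Kset\subset\R^d$.

\begin{corollary}[Minimax hard violation]
\label{cor:minimax}
Fix $\sigma>0$ and $a\in(0,1)$. The following hold for all sufficiently large $T$,
uniformly in $d\ge1$, $N$, and $m$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\log^5T\le N\le T$, then
\[
\mathfrak M_T(d,N,\infty)=\Theta_\sigma\Big(T\min\Big\{\sqrt{\frac{d\log T}N},\
\Big(\frac{\log T}N\Big)^{1/4}\Big\}\Big).
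\]
\item If $1\le m\le T^{1-a}$ and $N\ge m^2T^a$, then
\[
\mathfrak M_T(d,N,m)=\Theta_{\sigma,a}\Big(\frac T{\sqrt m\,\min\{m,\log T\}^{3/2}}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $\sqrt s\le\sqrt\sigma/\log T$, so Theorem~\ref{thm:lower-total} gives the lower
bound. If $d\le1/s$, apply Theorem~\ref{thm:audit} with $\varepsilon=6s\sqrt d$, which lies
in $[1/T,1]$ for large $T$. Its second term is at most
$2Ts^2d/\sigma^2\le2Ts\sqrt d/\sigma^2$. If $d>1/s$, apply Theorem~\ref{thm:gate} with
$k=1$ and $r=\lceil\sigma^2/s\rceil$. Then $\sigma/\sqrt r\le\sqrt s$ and
$b\log T/N\le2s+2s^2/\sigma^2\le\frac12$, so the bound is $O_\sigma(T\sqrt s)$.

(ii) The claimed order is much larger than $\sqrt T$, so Theorem~\ref{thm:lower-cap} gives
the lower bound. For $m=1$ the upper bound is trivial. For $m\ge2$, let $k$ be the largest
odd integer with $3k-1\le m$ and $k\le\max\{1,\frac a{10}\log T\}$. Let
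$r=\lfloor m/(3k-1)\rfloor\ge m/(6k)$. The first term of Theorem~\ref{thm:gate} has the
claimed order. Since $12^k\le12T^{a/4}$, the second is
$O_\sigma(T^{1-a/4}\sqrt{\log T/m})$, which is smaller.
\end{proof}

For $N=T$, part (i) gives $\Theta_\sigma(\min\{\sqrt{dT\log T},T^{3/4}\log^{1/4}T\})$.
Rescheduling does not improve the signed metrics. The $\Omega(\sigma\sqrt{T\log T})$ bound
of \citet[Prop.~3.3]{aggarwal} uses a constraint that never changes. Its proof needs only
that the actions are functions of $T$ Gaussian observations and the learner's coins, so it
covers $(T,\infty)$-learners. In fixed dimension, therefore, terminal, budget, and hard
violation all have minimax order $\sqrt{T\log T}$.

\section{Conclusion}

Hard constraints can be learned from noisy values with no knowledge of the noise beyond its
variance. In fixed dimension they need the same order of measurements as signed budgets,
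provided the measurements come in long, unpredictable bursts. The rates in
Corollary~\ref{cor:minimax} are tight up to constants, which we have not optimized. Two
points remain open. We treat the integrals in \eqref{eq:defs} as exact and do not analyze
the cost of approximating them. We also bound value noise and gradient noise by a single
$\sigma$, and a finer rate may hold when the values are much more accurate than the
gradients.

\appendix

\section{Proofs of the results in Section~\ref{sec:lower}}

Both proofs average over instances drawn before play. A guarantee that holds for each
instance also holds for the average.

\subsection{Proof of Theorem~\ref{thm:lower-total}}
\label{app:lower-total}

\paragraph{The instances.}
Let $J=\lfloor\frac a2\log_{10}T\rfloor$ and $\tau=\lfloor T/J\rfloor$, with $T$ large
enough that $J\ge1$. Then $J\tau\ge T/2$. Set
\[
k=\min\big\{\max\{1,d-1\},\lceil1/s\rceil\big\},\qquad
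\varepsilon=\min\Big\{\sigma\sqrt{\frac{Jk}N},\ \frac1{4\sqrt k},\ \frac1{4J}\Big\}.
\]
For $d\ge2$, let $\Kset=[0,\frac12]\times[0,\frac1{2\sqrt k}]^k$, embedded in $\R^d$ with
coordinates $x^{(0)},\dots,x^{(k)}$, and put
\[
y_l(x)=2Jx^{(0)}+2\sqrt k\,x^{(l)}\qquad(1\le l\le k).
\]
For $d=1$, let $\Kset=[0,1]$ and $y_1(x)=Jx$. In both cases the diameter is at most $1$,
each $y_l$ is $(2J+2\sqrt k)$-Lipschitz, and $\bar y=\frac1k\sum_ly_l$ is $3J$-Lipschitz.

Draw independent uniform bits $\omega_{jl}\in\{0,1\}$ for $j\le J$ and $l\le k$, and
independent uniform indices $l_t\in\{1,\dots,k\}$. Put $\theta_{jl}=J-j+\omega_{jl}$.
Phase $j$ consists of rounds $(j-1)\tau+1,\dots,j\tau$. In it,
\[
\gamma_t(x)=\varepsilon\big(y_{l_t}(x)-\theta_{jl_t}\big),\qquad
\ell_t(x)=-\frac{10^{j-J}}{3J}\,\bar y(x).
\]
Both functions are $1$-Lipschitz. Instance $I_j$ runs phases $1,\dots,j$ and uses zero
functions afterwards. There is a point $u_j\in\Kset$ with $y_l(u_j)=\theta_{jl}$ for every
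$l$. Since $\theta_{jl}\le\theta_{il}$ for $i\le j$, this point is a comparator in $I_j$.

Up to the end of phase $j$, the run has the same law in $I_j,\dots,I_J$. We may therefore
define
\[
A_j^\pm=\E\sum_{t\text{ in phase }j}\big[\pm\big(y_{l_t}(x_t)-\theta_{jl_t}\big)\big]_+.
\]
The violation guarantee in $I_J$ gives $\varepsilon\sum_jA_j^+\le V$.

\paragraph{The thresholds cannot be learned.}
We use Assouad's method \citep[Ch.~2]{tsybakov}. Let $P_\omega$ be the law, in $I_J$ and
given the bits, of the learner's coins, the indices, and all feedback. Let $N_{jl}$ count
the readings taken in phase $j$ on rounds with $l_t=l$. Let $\omega'$ be $\omega$ with bit
$(j,l)$ flipped. No gradient depends on the bits, so the flip only shifts the means of
those $N_{jl}$ values by $\varepsilon$. The chain rule and Pinsker's inequality give
\[
\mathrm{KL}(P_\omega\|P_{\omega'})=\frac{\varepsilon^2\E_\omega N_{jl}}{2\sigma^2},\qquad
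\TV(P_\omega,P_{\omega'})\le\frac\varepsilon{2\sigma}\sqrt{\E_\omega N_{jl}}.
\]
Since $\sum_{j,l}N_{jl}\le N$, Jensen's inequality bounds the average of this distance over
$(\omega,j,l)$ by $\frac\varepsilon{2\sigma}\sqrt{N/(Jk)}\le\frac12$. The two thresholds
$\theta_{jl}$ and $\theta_{jl}'$ differ by $1$, so for each $t$
\[
\E_\omega|y_l(x_t)-\theta_{jl}|+\E_{\omega'}|y_l(x_t)-\theta'_{jl}|
\ge1-\TV(P_\omega,P_{\omega'}).
\]
The index $l_t$ is independent of $(x_t,\omega)$. Averaging over $\omega$ and $l$ and
summing over rounds yields
\begin{equation}
\label{eq:assouad}
\sum_{j=1}^J(A_j^++A_j^-)\ge\frac{J\tau}4.
\end{equation}

\paragraph{Staying below the thresholds costs regret.}
Write $R=T^{1-a}$. Because $\E(\theta_{il}-\theta_{jl})=j-i$, the regret guarantee against
$u_j$ in $I_j$ reads
\[
\sum_{i\le j}10^{i-j}\big(A_i^--A_i^+-\tau(j-i)\big)\le3J\,10^{J-j}R.
\]
Drop the terms $A_i^-$ with $i<j$, use $\sum_{n\ge0}n10^{-n}=\frac{10}{81}<\frac18$, and
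sum over $j$. This gives
\[
\sum_jA_j^-\le\frac{10}9\sum_jA_j^++\frac{J\tau}8+\frac{J10^JR}3.
\]
With \eqref{eq:assouad} and $10^J\le T^{a/2}$, we get
$\frac{19}9\sum_jA_j^+\ge T/16-JT^{1-a/2}$. Hence $V\ge\varepsilon T/40$ for $T\ge T_a$.

It remains to bound $\varepsilon$, using $J=\Theta_a(\log T)$. If $s\le1$, then
$\frac12\min\{d,1/s\}\le k\le2/s$, so
$\varepsilon=\Omega_a(\min\{s\sqrt d,\sqrt s,1/\log T\})$. If $s>1$, then $k=1$ and
$\varepsilon=\Omega_a(1/\log T)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower-cap}}
\label{app:lower-cap}

We use \citet[Lemma~B.7]{aggarwal}. It states that for every integer $\nu\ge1$ and every
$w>0$ there are finitely supported laws $P,P'$ on $[-w,w]$ with three properties. Their
moments agree through order $2\nu-1$. Their largest support points $z,z'$ satisfy
$\Delta:=z'-z\ge w/(16\nu^2)$. Each law gives its largest point mass at least $\frac13$.

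Take $w=\frac14\min\{\sigma,1\}\sqrt{\nu/m}$. Let $\ell_t(x)=-x$ and
$\gamma_t(x)=x-\frac12+\zeta_t$, where the $\zeta_t$ are i.i.d.\ with law $P$ or with law
$P'$. The points $\frac12-z$ and $\frac12-z'$ are comparators in the respective cases. A
reading is $(x_t-\frac12+\sigma S,\,1)$, where $S\in\{\pm1\}$ is drawn afresh with mean
$\zeta_t/\sigma$. This satisfies \eqref{eq:reading}.

Generate $m$ signs for every round, whether or not the learner asks for them. The actions
are then the same function of the signs and the learner's coins in both cases. Relative to
the uniform law on $\{\pm1\}^m$, the signs of one round have density
$\sum_{B\subseteq\{1,\dots,m\}}\E(\zeta/\sigma)^{|B|}\prod_{i\in B}S_i$. By
Cauchy--Schwarz, Parseval's identity, and $\binom mj\le(em/j)^j$, the two one-round laws
satisfy
\[
\TV^2\le\sum_{j=2\nu}^m\binom mj\Big(\frac w\sigma\Big)^{2j}
\le\sum_{j\ge2\nu}\Big(\frac e{32}\Big)^j\le2\cdot64^{-\nu}.
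\]
If $\nu=m$, the first sum is empty. Otherwise $\nu\ge\log T$, and
$\sqrt2\cdot8^{-\nu}\le\sqrt2\,e/(8T)<1/(2T)$. In both cases the laws of all the signs are
within total variation $\frac12$.

Put $y_t=x_t-\frac12+z$ and $\Xi=\sum_t\min\{[y_t+\Delta]_+,\Delta\}\in[0,T\Delta]$. Since
$\zeta_t$ is independent of $x_t$, the guarantees and the masses of $z$ and $z'$ give
\[
-\E_P\sum_ty_t\le R,\qquad\E_P\sum_t[y_t]_+\le3V,\qquad\E_{P'}\Xi\le3V.
\]
Every real $y$ satisfies $-y+[y]_++\min\{[y+\Delta]_+,\Delta\}\ge\Delta$. Also
$\E_P\Xi\le\E_{P'}\Xi+T\Delta/2$. Therefore $R+6V\ge T\Delta/2\ge wT/(32\nu^2)$, which is
the claim. \qed

\section{Proof of Theorem~\ref{thm:audit}}
\label{app:audit}

We use two classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=2pt]
\item If $I$ is an interval and $G$ is positive and jointly convex on $I\times\Kset$, then
$z\mapsto(\int_\Kset G(z,u)^{-\alpha}du)^{-1/(\alpha-d)}$ is convex on $I$ for every
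$\alpha>d$ \citep{borell,bl}.
\item Under a log-concave probability density, every closed halfspace that contains the
mean has probability at least $1/e$ \citep[Sec.~5]{lv}.
\end{enumerate}

\subsection{Auxiliary lemmas for the potential}

Put $\kappa=\sqrt T$. Call $F:\Kset\to\R$ \emph{admissible} if it is positive and Lipschitz
and $F(u)-\frac\kappa2\|u\|^2$ is convex. In the next two lemmas $F$ is admissible,
$x=x(F)$, and $\lambda=\lambda(F)$.

\begin{lemma}[Losses and fees]
\label{lem:loss}
For every $p\in\R^d$ and $c>-d$, the function
\[
G(u)=F(u)+\ip p{u-x}+\frac{\|p\|^2}{2\kappa}+c\lambda
\]
is admissible, and $\Phi(G)\ge(1+c/d)\Phi(F)$. In particular $d\lambda\le\min_\Kset F$.
\end{lemma}

\begin{proof}
For real $z$ define
\begin{align*}
G_z(u)&=F(u)+z\ip p{u-x}+\frac{z^2\|p\|^2}{2\kappa}+zc\lambda\\
&=\Big(F(u)-\frac\kappa2\|u\|^2\Big)+\frac\kappa2\Big\|u+\frac{zp}\kappa\Big\|^2
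+z\big(c\lambda-\ip px\big).
\end{align*}
The second form shows that $G_z(u)$ is jointly convex in $(z,u)$. Let $I$ be the largest
open interval containing $0$ on which $\min_\Kset G_z>0$. By (F1) with $\alpha=2d$, the
function $\varphi(z)=\Phi(G_z)$ is convex on $I$. Differentiating under the integral and
using the definitions of $x$ and $\lambda$,
\[
\frac{\varphi'(0)}{\varphi(0)}
=\frac{2\int F^{-2d-1}\big(\ip p{u-x}+c\lambda\big)d\pi}{\int F^{-2d}d\pi}=\frac cd.
\]
Hence $\varphi(z)\ge(1+zc/d)\Phi(F)$ on $I$.

It remains to show that $1\in I$. Suppose that $z_*=\sup I\le1$. Since $c>-d$, the last
inequality bounds $\int G_z^{-2d}d\pi$ uniformly for $0\le z<z_*$. Fatou's lemma then makes
$\int G_{z_*}^{-2d}d\pi$ finite. But $G_{z_*}$ is nonnegative and Lipschitz, and it
vanishes at some $u_*\in\Kset$. So $G_{z_*}^{-2d}$ is at least a positive multiple of
$\|u-u_*\|^{-2d}$. This is not integrable, because $\Kset$ contains a solid cone with
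vertex $u_*$. The contradiction shows that $1\in I$.

For the last claim, take $p=0$ and let $c\downarrow-d$.
\end{proof}

\begin{lemma}[Soft cuts]
\label{lem:cut}
If $h:\R^d\to[0,\infty)$ is convex and $h(x)\ge9$, then
$\Phi(F+\lambda h)\ge(4/3)^{1/d}\Phi(F)$.
\end{lemma}

\begin{proof}
Draw $(\eta,u)\in(0,\infty)\times\Kset$ with density proportional to
$\eta^{2d-1}e^{-\eta F(u)}$. Integrating out $\eta$ shows that, for continuous $g\ge0$,
\[
\E e^{-\eta g(u)}=\Big(\frac{\Phi(F)}{\Phi(F+g)}\Big)^d,
\qquad\text{and}\qquad\E[\eta(u-x)]=0.
\]
The pair $(\eta,y)$ with $y=\eta u$ has density proportional to
$\eta^{d-1}e^{-\eta F(y/\eta)}$ on a convex cone. This density is log-concave, because the
perspective of a convex function is convex.

Let $q$ be a subgradient of $h$ at $x$. The linear function $\ip q{y-\eta x}$ of $(\eta,y)$
has mean zero. By (F2), $\ip q{u-x}\ge0$ with probability at least $1/e$, and on that event
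$h(u)\ge9$. Using Lemma~\ref{lem:loss} with $p=0$ and $c=9$,
\[
\E e^{-\eta\lambda h(u)}\le1-\frac1e+\E e^{-9\lambda\eta}
\le1-\frac1e+\Big(1+\frac9d\Big)^{-d}\le1-\frac1e+\frac1{10}<\frac34.\qedhere
\]
\end{proof}

\begin{lemma}[Progress]
\label{lem:progress}
On every run, each $F_t$ is admissible and \eqref{eq:progress} holds.
\end{lemma}

\begin{proof}
The function $F_0$ is admissible. Suppose $F=F_{t-1}$ is admissible, and write
$F_t=\frac12(A+B)$ with
\[
A=F+\ip{2\tilde p_t}{\cdot-x_t}+\frac{\|2\tilde p_t\|^2}{2\kappa}-2\rho\lambda_t,
\qquad B=F+2\lambda_th_t.
\]
Since $\rho\le\frac1{32}$, Lemma~\ref{lem:loss} shows that $A$ is admissible and
$\Phi(A)\ge(1-2\rho/d)\Phi(F)\ge e^{-4\rho/d}\Phi(F)$. The function $B$ is admissible and
$\Phi(B)\ge\Phi(F)$. At a detection, Lemma~\ref{lem:cut} improves this by the factor
$(4/3)^{1/d}$. Thus $F_t$ is admissible. From $F_t\ge\sqrt{AB}$ and Cauchy--Schwarz we get
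$\Phi(F_t)\ge\sqrt{\Phi(A)\Phi(B)}$. Finally, $\frac12\log\frac43>\frac17$.
\end{proof}

\subsection{Auxiliary lemmas for the bursts}

\begin{lemma}[The readings rarely run out]
\label{lem:live}
Suppose a learner draws i.i.d.\ burst lengths in $[0,b]$ with mean at most $N/(4T)$, where
$N\ge2b\log T$. Call a round \emph{live} if at least $b$ readings remain at its start, and
suppose bursts are carried out only in live rounds. Then all rounds are live with
probability at least $1-3/T$. The other rounds contribute at most $3$ to $\E\ICV_T$.
\end{lemma}

\begin{proof}
Let $S$ be the sum of the $T$ drawn lengths. If some round is not live, then $S>N-b$. Since
$e^y\le1+(e-1)y$ on $[0,1]$, we have $\E e^{S/b}\le e^{(e-1)N/(4b)}\le e^{N/(2b)}$.
Markov's inequality gives $\Prob(S>N-b)\le e^{1-N/(2b)}\le3/T$. The last claim follows from
$\ICV_T\le T$.
\end{proof}

The lemma applies to \AUDIT\ with $b=2r_0$. Indeed $r_j\le r_0$, and since
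$\sum_j2^{-j/3}<5$ and $\sum_j\delta_j\le2$, the mean burst length is
\[
\sum_j2\beta\delta_jr_j\le\beta\Big(\frac{40\sigma^2}\varepsilon+4\Big)\le\frac N{4T}.
\]
Also $\varepsilon\ge6s$ gives $2b\log T\le\frac49N+4\log T\le N$. Liveness of round $t$ is
$\Fs_t$-measurable.

\begin{lemma}[False alarms and detections]
\label{lem:test}
Let $\chi_t$ be the probability, given $\Fs_t$, that round $t$ is a detection.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item There is $e_t\ge0$ with $\E[e_t\mid\Fs_t]\le\rho$ such that $h_t(U)\le e_t$ for every
comparator $U$.
\item $\E[\max_\Kset h_t\mid\Fs_t]\le T$.
\item In a live round, $[v_t]_+\le12\varepsilon+48\chi_t/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $e_t=0$ if there is no burst. Otherwise condition on $\Fs_t$ and on the level $j$, and
let $X=\|Y-(v_t,q_t)\|/\delta_j$ and $X'=\|Y'-(v_t,q_t)\|/\delta_j$. Both $\E X^2$ and
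$\E[X'^2\mid Y]$ are at most
\[
\tau_j:=\frac{\sigma^2}{r_j\delta_j^2}\le\frac{2^{-2j/3}}4.
\]
On $\Kset$, the function $\bar v+\ip{\bar q}{u-x_t}$ differs from $a_t(u)$ by at most
$2X\delta_j$. Hence
\begin{equation}
\label{eq:h}
h_t(u)\le\frac{[a_t(u)]_+}{\delta_j}+e_t,\qquad
e_t:=\Ind\{\|Y-Y'\|\le2\delta_j\}\,[2X-6]_+.
\end{equation}

(a) By \eqref{eq:basic}, $h_t(U)\le e_t$. If $e_t>0$, then $X>3$, and the triangle
inequality gives $X'>1$. As $[2X-6]_+\le X^2/6$, we get $e_t\le X^2X'^2/6$. Averaging over
the level,
\[
\E[e_t\mid\Fs_t]\le\sum_j\frac{\beta\delta_j\tau_j^2}6
\le\frac{\beta\varepsilon}{96}\sum_j2^{-j/3}\le\rho.
\]

(b) There are at most $1+\log_2T$ levels. By \eqref{eq:basic} and \eqref{eq:h}, the
conditional mean is at most $\beta(1+\log_2T)+\rho\le T$.

(c) Assume $v_t\ge12\varepsilon$. Since $v_t\le1$, some level has
$v_t/24<\delta_j\le v_t/12$. Given that level, $X\le1$ and $X'\le1$ with probability at
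least $1-2\tau_j\ge\frac12$. On that event $\|Y-Y'\|\le2\delta_j$ and
$\bar v\ge11\delta_j$, so $h_t(x_t)\ge5$. Thus $\chi_t\ge\beta\delta_j/2\ge\beta v_t/48$.
\end{proof}

\subsection{Proof of the regret and violation bounds}

\paragraph{Regret.}
The weight $\lambda_t$ is $\Fs_t$-measurable, and $\lambda_t\le\min_\Kset F_{t-1}$ by
Lemma~\ref{lem:loss}. Lemma~\ref{lem:test}(b) and induction on $t$ then show that
$\max_\Kset F_t$ and $\lambda_t$ are integrable. By Lemma~\ref{lem:test}(a),
\[
\E[\lambda_t(h_t(U)-\rho)]\le\E[\lambda_t(e_t-\rho)]\le0,
\]
even though $U$ may depend on the future. Summing the updates at $U$ gives, for $n\le T$,
\begin{equation}
\label{eq:master}
\E F_n(U)+\E\sum_{t\le n}\ip{\tilde p_t}{x_t-U}\le1+\tfrac32\sqrt T.
\end{equation}
Put $\xi_t=\tilde p_t-p_t$. By convexity of the losses,
\[
\Reg_T(U)\le\sum_t\ip{\tilde p_t}{x_t-U}+\sum_t\ip{\xi_t}{u_0-x_t}
+\Big\|\sum_t\xi_t\Big\|.
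\]
The $\xi_t$ are martingale differences with second moments at most $1$. So the middle sum
has mean zero, and the last term has mean at most $\sqrt T$. Since $F_T(U)>0$,
\eqref{eq:master} gives $\E\Reg_T(U)\le1+\frac52\sqrt T\le4\sqrt T$.

\paragraph{The number of detections.}
Since $\E\|\tilde p_t\|\le1$, \eqref{eq:master} also gives
$\E F_n(U)\le1+\frac32\sqrt T+T\le4T$. Hence $\E\lambda_t\le\E F_{t-1}(U)\le4T$. Summing
the updates and using Lemma~\ref{lem:test}(b),
\[
\E\max_\Kset F_T\le4T+\sum_t\E\big[\lambda_t\max_\Kset h_t\big]\le4T+4T^3\le T^6.
\]
Let $Z$ be the number of detections. We have $\Phi(F_0)\ge1$ and
$\Phi(F_T)\le(\max_\Kset F_T)^2$, so summing \eqref{eq:progress} gives
\begin{equation}
\label{eq:count}
Z\le14d\log\max_\Kset F_T+14\rho T.
\end{equation}
By Jensen's inequality, $\E\sum_t\chi_t=\E Z\le84d\log T+\frac78\beta\varepsilon T$.

\paragraph{Hard violation.}
Lemmas~\ref{lem:live} and~\ref{lem:test}(c) now give
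\[
\E\ICV_T\le3+54\,\varepsilon T+\frac{4032\,d\log T}\beta.
\]
By definition $1/\beta\le2+16T/N+160T\sigma^2/(\varepsilon N)$. By assumption
$\sigma^2d\log T/N\le\varepsilon^2/36$ and $\varepsilon T\ge1$. This proves the bound in
expectation.

For the tail bound, note that $1-(1-e^{-1})\chi_t\le e^{-\chi_t/2}$. Iterated conditioning
gives $\E\exp(\frac12\sum_t\chi_t-Z)\le1$. By Markov's inequality and Lemma~\ref{lem:live},
with probability at least $1-5/T$ three things hold: $\sum_t\chi_t\le2Z+2\log T$,
$\max_\Kset F_T\le T^7$, and every round is live. On this event, \eqref{eq:count} and
Lemma~\ref{lem:test}(c) give $\ICV_T\le C(\varepsilon T+d\log T/\beta)$. \qed

\section{Proof of Theorem~\ref{thm:gate}}
\label{app:gate}

We use \citet[Thm.~4.1]{aggarwal} with all problem bounds equal to one. Suppose the losses
and the constraints $\gamma'_t$ are convex, $1$-Lipschitz, and $\Fs_t$-measurable, and that
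they admit a comparator. Suppose that in each round \LEDGER\ receives estimates of the two
gradients and of $\gamma_t'(x_t)$ that, given $\Fs_t$, are unbiased and have second moments
at most $1$. Then, with one projection per round, it achieves
\begin{equation}
\label{eq:ledger}
\E\Reg_T(U)\le C\sqrt T\ \text{ for every comparator }U,\qquad
\E\sum_t\gamma_t'(x_t)\le C\sqrt{T\log T}.
\end{equation}

\subsection{The weight}

Let $\mathrm T_k$ be the Chebyshev polynomial of odd degree $k$, and define
\[
Q(y)=\frac{\mathrm T_k(1+y)-1}{k^2y}=\sum_{i=0}^{k-1}c_iy^i.
\]
All roots of $\mathrm T_k(1+y)$ are negative, so $c_i\ge0$. Also
$c_0=\mathrm T_k'(1)/k^2=1$ and $\sum_ic_i\le\mathrm T_k(2)\le4^k$. Since
$|\mathrm T_k|\le1$ on $[-1,1]$ and $\mathrm T_k\le-1$ on $(-\infty,-1]$,
\begin{equation}
\label{eq:Q}
0\le Q(y)\le4^k(1+|y|)^{k-1},\qquad Q\ge1\text{ on }[0,\infty),\qquad
|y|Q(y)\le\frac2{k^2}\text{ on }[-2,0].
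\end{equation}

Put $w=12\sigma/\sqrt r$. A burst consists of $3k-1$ blocks of $r$ readings, and each block
is averaged. Let $\mu$ be the median of the values of the first $2k-1$ blocks. Let
$\bar v_1,\dots,\bar v_{k-1}$ be the values of the next $k-1$ blocks. Let $Y\in\R^{1+d}$ be
the last block. Define
\[
\widehat Q=\sum_{i=0}^{k-1}c_i\prod_{l=1}^i\frac{\bar v_l}w,\qquad
W=\Ind\{|\mu|\le w\}\,\widehat Q+\Ind\{\mu>w\}.
\]

\begin{lemma}[Bias and second moment]
\label{lem:gate}
Condition on $\Fs_t$ and on a burst taking place, and let $g=\E W$. Then $g\ge0$ and
\[
\E[WY]=g\,(v_t,q_t),\qquad gv_t\ge[v_t]_+-\frac{3w}{k^2},\qquad
\E\|WY\|^2\le M^2:=2\cdot144^k(1+w^2).
\]
\end{lemma}

\begin{proof}
Write $v=v_t$ and $y=v/w$. Each block is unbiased given the earlier ones. Therefore
$\E[WY]=g\,(v,q_t)$, and
\[
g=\Prob(|\mu|\le w)\,Q(y)+\Prob(\mu>w)\ge0.
\]
If $|\mu-v|\ge zw$, then at least $k$ of the first $2k-1$ blocks err by at least $zw$. A
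union bound over sets of $k$ blocks, with Chebyshev's inequality applied conditionally to
each block, gives
\[
\Prob(|\mu-v|\ge zw)\le4^k\Big(\frac{\sigma^2}{rz^2w^2}\Big)^k=(6z)^{-2k}.
\]
Two consequences follow. First, the probability of $\mu<-w$ when $y\ge0$, or of $\mu>w$
when $y<0$, is at most $(6(1+|y|))^{-2k}$. Multiplied by $|v|$, it is at most $w/k^2$.
Multiplied by $v^2$, it is at most $w^2$. Second, $|y|-1\ge(1+|y|)/3$ for $|y|\ge2$, so
\begin{equation}
\label{eq:far}
\Prob(|\mu|\le w)\le4^{-k}(1+|y|)^{-2k}\qquad(|y|\ge2).
\end{equation}

For $y\ge0$, \eqref{eq:Q} gives $g\ge1-\Prob(\mu<-w)$, so $gv\ge v-w/k^2$. For $y<0$,
consider $|v|\,Q(y)\,\Prob(|\mu|\le w)$. If $y\ge-2$, this is at most $2w/k^2$ by
\eqref{eq:Q}. If $y<-2$, it is at most $w(1+|y|)^{-k}\le w3^{-k}\le w/k^2$ by \eqref{eq:Q}
and \eqref{eq:far}. Adding $|v|\Prob(\mu>w)\le w/k^2$ gives $g|v|\le3w/k^2$.

For the second moment, each $(\bar v_l/w)^2$ has conditional mean at most $(1+|y|)^2$.
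Minkowski's inequality gives $\E[\widehat Q^2\mid\mu]\le16^k(1+|y|)^{2k-2}$. Given all
earlier blocks,
\[
\E\|Y\|^2\le v^2+1+w^2\le(1+w^2)(1+|y|)^2.
\]
For every $y$ we have $\Prob(|\mu|\le w)\le9^k(1+|y|)^{-2k}$. This is trivial for
$|y|\le2$ and follows from \eqref{eq:far} otherwise. So the event $\{|\mu|\le w\}$
contributes at most $144^k(1+w^2)$. The event $\{\mu>w\}$ contributes at most
$\Prob(\mu>w)(v^2+1+w^2)\le2(1+w^2)$. Here we used $v\le1$ when $v\ge0$, and
$v^2\Prob(\mu>w)\le w^2$ when $v<0$.
\end{proof}

\subsection{The reduction}

Let $\beta=\min\{1,N/(4bT)\}$. In each round the learner draws a burst of length $b$ with
probability $\beta$, and carries it out if the round is live in the sense of
Lemma~\ref{lem:live}. It plays the action proposed by \LEDGER\ and passes $\tilde p_t$ on
unchanged. As the constraint value and gradient, it passes $WY/(M\sqrt\beta)$ after a burst
and zero otherwise.

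Let $g_t$ be the number $g$ of Lemma~\ref{lem:gate} in a live round, and let $g_t=0$ in
other rounds. Given $\Fs_t$, the pair passed to \LEDGER\ has second moment at most $1$. It
is unbiased for the value at $x_t$ and the gradient of the affine function
\[
\gamma'_t(u)=\frac{\sqrt\beta\,g_t}M\,a_t(u).
\]
This function is $\Fs_t$-measurable, and it is $1$-Lipschitz by Jensen's inequality. Since
$g_t\ge0$, it is nonpositive at every comparator of the original problem. So
\eqref{eq:ledger} gives the regret bound, together with
$\E\sum_tg_tv_t\le CM\sqrt{T\log T/\beta}$. By Lemmas~\ref{lem:live} and~\ref{lem:gate},
\[
\E\ICV_T\le3+\frac{3wT}{k^2}+CM\sqrt{\frac{T\log T}\beta}.
\]
Substituting $w$, $M$, and $1/\beta\le1+4bT/N$ completes the proof. \qed

\end{document}
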